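# Which variance should be plugged in? Tuning the high-dimensional lasso by risk estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to tune the lasso when covariates outnumber observations is to minimize Stein's risk estimate with an estimated noise variance. The version that knows the variance is usually regarded as the ideal. We show that it is not ideal for predicting new observations, and that the usual residual-based estimate succeeds for a reason other than its accuracy. For Gaussian designs, with no sparsity assumption and no restriction on the search range, the plug-in rule predicts as well as the pilot fit that supplied its variance, up to a small explicit remainder. With independent covariates and proportional dimensions, exactly one plug-in value is optimal, and it is strictly larger than the true variance. Every consistent variance estimator is then suboptimal, whereas repeating the plug-in step reaches the optimum. With correlated covariates, the cost of using the true variance can be unbounded.

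## 1 Introduction

Consider $n$ observations from the linear model $Y=X\beta_*+\epsilon$, where $X\in\mathbb R^{n\times p}$, $p>n$, and the noise has variance $\sigma^2$. The lasso is

$$\hat\beta(\lambda)=\arg\min_\beta\ \frac1n\|Y-X\beta\|^2+\lambda\|\beta\|_1 .$$

Write $T_\lambda=n^{-1}\|Y-X\hat\beta(\lambda)\|^2$ for its training error and $\mathrm{df}_\lambda$ for its number of nonzero coefficients. Homrighausen and McDonald [11] propose minimizing Stein's risk estimate along the whole path,

$$\hat\lambda(v)\in\arg\min_{\lambda\ge0}\Big\{T_\lambda-v+\frac{2v}{n}\mathrm{df}_\lambda\Big\},\tag{1}$$

with a variance estimate in place of $v$. The estimate they recommend is

$$\hat\sigma^2_\lambda=\frac{\|Y-X\hat\beta(\lambda)\|^2}{n-\mathrm{df}_\lambda},\tag{2}$$

evaluated at the cross-validated $\lambda$. They call this rule R-CV-2, assess it on test data, and use $v=\sigma^2$ as the ideal benchmark. They also observe that a good estimate of $\sigma^2$ need not give a good risk estimate.

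We ask which number ought to be supplied to (1). The answer is the value of (2) at the best tuning parameter, and in general this is not $\sigma^2$. We make three contributions:

1. We prove a finite-sample oracle inequality for every input $v$, governed by the distance from $v$ to (2). It implies that R-CV-2 is essentially never worse than cross-validation.
2. For independent covariates, we compute the bias of (2) at the optimum, show that it is positive, and show that optimal tuning requires exactly this bias.
3. In the same setting, we show that alternating (1) and (2) gives optimal tuning without folds or a search range.

Section 2 reviews existing results. Section 3 explains the mechanism and gives an example in which the true variance fails. Section 4 states the theorems, and Section 5 gives recommendations. The appendix contains the proofs.

**Notation:** The columns of $X$ are $x_j$, its rows have covariance $\Sigma$, and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. Define

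$$R_\lambda=\|\hat\beta(\lambda)-\beta_*\|_\Sigma^2,\qquad \sigma_n^2=\|\epsilon\|^2/n,\qquad P_\lambda=\sigma_n^2+R_\lambda,\qquad b_\lambda=1-\mathrm{df}_\lambda/n .$$

The *risk* $R_\lambda$ is the test error minus $\sigma^2$, the quantity reported in the simulations of [11]. We write $C$ for absolute constants that may change between appearances.

Under our conditions, almost surely, the path is unique, continuous and piecewise linear, with finitely many knots and $\mathrm{df}_\lambda\le n$ [19]. The fit is zero from some $\lambda_{\max}$ onward. We define $\hat\beta(0)$ by continuity, so $T_0=b_0=0$. The minimum in (1) is attained because $\mathrm{df}_\lambda$ is lower semicontinuous. Our results hold for every minimizer.

## 2 Existing results on tuning parameter selection

### 2.1 Cross-validation and variance estimation

Rates for the cross-validated lasso under sparsity are given in [7]. When $p$ is proportional to $n$ and the number of folds is fixed, the selected penalty can miss the optimum in either direction. Zhu and Jiang [21] characterize this, and give a downward correction that applies when the selected model is small enough.

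Reid, Tibshirani and Friedman [15] recommend the cross-validated version of (2) on the basis of simulations, while Fan, Guo and Hao [9] criticize it for downward bias. The theorem in [11] bounds the in-sample loss of (1). It requires sparsity, a compatibility condition, and a search interval whose lower end depends on $\sigma$.

### 2.2 Risk estimates

With known variance, (1) targets in-sample loss. Guarantees for that loss appear in [5] and [13, Proposition 4.2], and the latter also allows a consistent variance estimate. The gap between in-sample and out-of-sample error is studied in [16].

Generalized cross-validation (GCV),

$$G_\lambda=T_\lambda/b_\lambda^2,$$

estimates out-of-sample error under Gaussian designs [1, 3, 4, 6, 13]. These works take $p=O(n)$ and keep $\lambda$ away from the end of the path. For independent covariates, minimizing GCV over such a range is asymptotically optimal [13]. Over the full path, however, the simulations in [11] find that GCV selects nearly saturated models.

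Connections between GCV and unbiased risk estimation are classical [8, 12]. We use an exact inequality between their minimizers' scores.

## 3 The plug-in rule as a descent step

Rule (1) minimizes $T_\lambda-2vb_\lambda$. Given any *pilot* $\lambda_0$ with $b_{\lambda_0}>0$, define the *plug-in step*

$$\lambda_0^+=\hat\lambda(\hat\sigma^2_{\lambda_0}).$$

R-CV-2 is one such step from the cross-validated pilot.

**Lemma 1.** *Suppose $b_\lambda>0$, $v>0$ and $\theta=\hat\sigma_\lambda^2/v<2$. Then*

$$b_{\hat\lambda(v)}\ge(1-\theta/2)\,b_\lambda,\qquad G_{\hat\lambda(v)}\le\frac{G_\lambda}{\theta(2-\theta)} .$$

*The plug-in step satisfies $b_{\lambda_0^+}\ge b_{\lambda_0}/2$ and*

$$G_{\lambda_0^+}\le G_{\lambda_0}\Big\{1-\big(1-b_{\lambda_0}/b_{\lambda_0^+}\big)^2\Big\}.\tag{3}$$

*Proof.* Use the subscript 1 for $\hat\lambda(v)$. Optimality gives

$$2vb_1-T_1\ \ge\ 2vb_\lambda-T_\lambda=vb_\lambda(2-\theta)=v^2\theta(2-\theta)/G_\lambda .$$

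The left side is at most $2vb_1$, which proves the first bound. It is also at most $v^2b_1^2/T_1=v^2/G_1$, which proves the second. For (3), substitute $T=Gb^2$ and $v=G_{\lambda_0}b_{\lambda_0}$ in the first inequality. ∎

The inequality $2vb-T\le v^2b^2/T$ is the quadratic transform of fractional programming [17]. Here it shows that the plug-in step never increases GCV. The step can at most halve the residual degrees of freedom, so it cannot jump to the saturated end of the path. The true variance gives no such protection.

**Example 1.** Let $x_1,\dots,x_n,\xi,\epsilon$ be independent $N(0,I_n)$ vectors, and put $x_{n+1}=\sqrt{1-n^{-6}}\,x_1+n^{-3}\xi$. Choose $\beta_*$, with two nonzero entries, so that $X\beta_*=2\xi$. All covariates have unit variance, $\sigma^2=1$, and the signal-to-noise ratio is 4. Appendix A.4 proves that, in probability,

$$\inf_\lambda R_\lambda\to4,\qquad R_{\hat\lambda(\|Y\|^2/n)}\to4,\qquad R_{\hat\lambda(\sigma^2)}\to\infty .$$

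The input $\|Y\|^2/n$ is (2) at the zero fit. It overestimates the variance fivefold and is asymptotically optimal.

## 4 Theoretical analysis

### 4.1 Finite samples

We use two conditions.

**Condition 1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is invertible, and $p>n\ge3$.

**Condition 2.** The vector $\epsilon$ is independent of $X$ and has a density on $\mathbb R^n$.

The coefficients are arbitrary, and the errors may be dependent or heavy-tailed. The dimension, the condition number of $\Sigma$ and the signal strength enter only through

$$L=\log(K/\delta),\qquad K=\max\big\{p,\ \mathrm{cond}(\Sigma),\ \|\beta_*\|_\Sigma^2/\sigma_n^2\big\}.$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $0<\delta<1$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following hold simultaneously for all $v>0$ and all $\lambda,\lambda_0$ with fewer than $n$ active variables.*

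*(a) Put $\theta=\hat\sigma_\lambda^2/v$ and $m=(1-\theta/2)(n-\mathrm{df}_\lambda)$. If $m\ge CL$, then*

$$\sqrt{R_{\hat\lambda(v)}}\le\sqrt{R_\lambda+\frac{(1-\theta)^2}{\theta(2-\theta)}P_\lambda}\;+\;CL\sqrt{\frac{P_\lambda}{\theta(2-\theta)\,m}} .$$

*(b) If $n-\mathrm{df}_{\lambda_0}\ge CL$, then*

$$\sqrt{R_{\lambda_0^+}}\le\sqrt{R_{\lambda_0}}+CL\sqrt{\frac{P_{\lambda_0}}{n-\mathrm{df}_{\lambda_0}}} .$$

*(c) If $n\ge CL$ and $\mathrm{df}_{\lambda_0}\le n/2$, then*

$$\sqrt{R_{\lambda_0^+}}\le\inf_{\lambda\ge0}\sqrt{R_\lambda}+CL\Big(\frac{R_{\lambda_0}}{\sigma_n}+\frac{\sigma_n}{\sqrt n}\Big).$$

Since the bounds are simultaneous, $v$ and the pilot may depend on the data in any way.

Part (a) answers our question. To compete with a given $\lambda$, including the best one, it suffices that $v$ be close to $\hat\sigma_\lambda^2$. A mismatch costs only its square.

Part (b) passes any guarantee for the pilot, such as those of [7], to R-CV-2, provided the pilot is not nearly saturated.

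Part (c) says that the step can also improve a poor pilot. The pilot's error $\sqrt{R_{\lambda_0}}$ enters the comparison with the best point on the path only through its square. Thus a pilot far from optimal suffices for $R_{\lambda_0^+}/\inf_\lambda R_\lambda\to1$, as long as $\inf_\lambda R_\lambda$ dominates $L^2(R_{\lambda_0}^2/\sigma_n^2+\sigma_n^2/n)$.

### 4.2 Proportional dimensions

To determine when the best input differs from $\sigma^2$, we use a model with exact limits.

**Condition 3.** $\Sigma=I$, $\epsilon\sim N(0,\sigma^2I)$, and $p=\gamma n$, with $\sigma>0$ and $\gamma>1$ fixed. The empirical law of the $\sqrt n\beta_{*j}$ converges weakly, together with its second moment, to the law of a variable $\Theta$ with $0<\mathbb E\Theta^2<\infty$.

Write $\lambda=2t/\sqrt n$. Let $\eta(\cdot\,;a)$ be soft thresholding at level $a$, and let $W=\Theta+\tau Z$ with $Z\sim N(0,1)$ independent of $\Theta$. For each $t>0$, the system

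$$\tau^2=\sigma^2+\gamma\,\mathbb E\{\eta(W;\alpha\tau)-\Theta\}^2,\qquad \bar b=1-\gamma\,\mathbb P(|W|>\alpha\tau),\qquad t=\alpha\tau\bar b\tag{4}$$

has a unique positive solution $(\tau_t,\alpha_t,\bar b_t)$, and the limiting risk is $\tau_t^2-\sigma^2$ [2]. This risk has a unique minimizer $t_*$ (see [14] and Lemma 5). We mark values at $t_*$ by a star and set

$$R_*=\tau_*^2-\sigma^2,\qquad v_*=\tau_*^2\,\bar b_* .$$

**Theorem 3.** *Assume Conditions 1–3. All limits are in probability.*

*(a) If $\sqrt n\lambda_0/2\to t_*$, then $\hat\sigma^2_{\lambda_0}\to v_*$. Moreover,*

$$0<v_*-\sigma^2=\gamma\,\mathbb E\big[\Theta W_*\mathbf 1\{|W_*|\le\alpha_*\tau_*\}\big]<\gamma\,\mathbb E\big[\Theta^2\mathbf 1\{|W_*|\le\alpha_*\tau_*\}\big].\tag{5}$$

*(b) Let $v_n\to v\in(0,\infty)$. If $v=v_*$, then $R_{\hat\lambda(v_n)}\to R_*$. Otherwise there is $y>0$ with $\mathbb P(R_{\hat\lambda(v_n)}\ge R_*+y)\to1$. In particular, $\sigma^2$ and all its consistent estimators are strictly suboptimal inputs.*

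*(c) For each $x>0$ there is $y>0$ such that, with probability tending to one, every pilot with $b_{\lambda_0}\ge x$ and $R_{\lambda_0}\ge R_*+x$ satisfies $R_{\lambda_0^+}\le R_{\lambda_0}-y$.*

*(d) Fix $x\in(0,1]$. Start from any pilot with $b_{\lambda_0}\ge x$, such as the zero fit, and repeat the plug-in step until the fit no longer changes. This takes finitely many steps, and the risk of the final fit converges to $R_*$.*

At an optimal pilot, the bias of (2) is therefore upward. It is smaller than the energy of the coefficients that the lasso sets to zero, which is consistent with the good performance observed in [15]. By (b), removing this bias makes prediction worse.

By (c), R-CV-2 strictly improves on cross-validation whenever the cross-validated $t$ has a finite positive limit other than $t_*$. Unlike the correction in [21], this covers errors in both directions and any limiting model size below $n$.

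**Example 2.** Take $\sigma=1$, $\gamma=7.5$ and $\gamma\mathbb E\Theta^2=10$. These match an aspect ratio and a signal-to-noise ratio in [11], although we take $\Theta$ to be centered Gaussian. Put $a=\alpha\tau/\mathrm{sd}(W)$, $D=\mathbb P(|Z|>a)$ and $H=(1+a^2)D-2a\phi(a)$, where $\phi$ is the standard normal density. As in [21], system (4) becomes

$$\bar b=1-7.5D,\qquad \tau^2=\frac{1+10(1-2D+H)}{1-7.5H}.$$

Numerical evaluation gives $a_*\approx2.6$, $v_*\approx10.2$ and $R_*\approx9.97$. The true variance selects $a\approx1.54$, with risk about $11.9$. This is worse than the zero estimator, whose risk is 10.

## 5 Discussion

The proofs explain what (2) estimates. Lemma 4 shows that $b_\lambda\approx\sqrt{T_\lambda/P_\lambda}$, so

$$\hat\sigma_\lambda^2\approx\sqrt{T_\lambda P_\lambda},$$

the geometric mean of training and test error. This is close to $\sigma^2$ when the risk is small. When the risk is not small, its departure from $\sigma^2$ redirects the in-sample criterion (1) toward out-of-sample prediction.

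Our arguments require a Gaussian design. The sign of the bias and the optimality of the iteration are proved only for independent covariates. We have not computed the limits of the two refitted variance estimators in [11], although Theorem 2(a) applies to both.

### 5.1 Overall recommendations

For prediction in these models, use (2) in (1), even when $\sigma^2$ is known, and do not correct it for bias. Once the path has been computed, a plug-in step needs no further fitting, so it is cheap to apply after any other tuning method. For independent covariates, repeated steps from $v=\|Y\|^2/n$ can replace cross-validation.

## Appendix A. Proofs of the theorems and supporting results

### A.1 Training error, test error and model size

Put $u_\lambda=\sqrt{T_\lambda/P_\lambda}$ and $\rho_\lambda=R_\lambda/P_\lambda$. Consistency of GCV means that $u_\lambda\approx b_\lambda$. We need this over the entire path, with an error that shrinks with the risk.

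The proof uses a Kac–Rice calculation, a method applied to the first lasso knot in [18]. It compares the result with the joint density of a fixed-design lasso and its subgradient [20]. The fixed-design model is the one used in [6].

**Lemma 4.** *Under Conditions 1 and 2, with probability at least $1-\delta$, every $\lambda\ge0$ satisfies*

$$|u-b|\le C\big(\sqrt{bL/n}+L/n\big),\tag{6}$$

$$1-b\le CL(\rho+1/n),\tag{7}$$

$$|u-b|\le CL\big(\sqrt{b\rho/n}+1/n\big).\tag{8}$$

*Proof.* **Step 1: reductions.** Multiplying $X$ and $\epsilon$ by a common independent Haar orthogonal matrix leaves the path unchanged and preserves both conditions. We may therefore assume that $\epsilon$ has a radial density $h$.

Condition on the dyadic interval containing $\sigma_n$, and replace $K$ by its supremum on that interval. This changes $L$ by at most $\log4$. After rescaling, $\|\Sigma\|_{\rm op}=1$ and $1\le\sigma_n<2$. Within this proof, write $\sigma$ for $\sigma_n$ and $g$ for its density.

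Let $M=e^L$ and $A=M^4$. Let $\Omega$ be the event that

$$\|X\Sigma^{-1/2}\|_{\rm op}\le A,\qquad s_n(X)\ge1/A,\qquad |(x_i\pm x_j)^\top\epsilon|\ge1/A\quad\text{for all }i\ne j,$$

where $s_n$ is the $n$th singular value.

The first condition fails with probability at most $np/A^2$, by Markov's inequality. For a standard Gaussian matrix, $s_n\le t$ forces some row to be within $t\sqrt n$ of the span of the others, which has probability at most $n^{3/2}t$. So the second condition fails with probability at most $n^{3/2}\sqrt K/A$. Conditioning on $\epsilon$, the third fails with probability at most $p^2\sqrt K/A$. Hence $\mathbb P(\Omega^c)\le\delta/4$.

For $0<\lambda\le\lambda_{\max}$, write $\beta=\hat\beta(\lambda)$ and define

$$r=Y-X\beta,\quad \ell=\|r\|,\quad w=X^\top r/\ell,\quad \alpha=\|w\|_\infty,$$

$$\Delta=\beta_*-\beta,\quad d=\|\Delta\|_\Sigma,\quad \tau^2=\sigma^2+d^2.$$

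The optimality conditions say that $w\in\alpha\,\partial\|\beta\|_1$.

We have $\ell\le\|Y\|$, and $\|\beta\|_1$ is at most the $\ell_1$-norm of any interpolator. So, on $\Omega$, each of $\|\beta\|_1,\ell,\tau,\alpha,1/\alpha$ is at most $M^C$.

If two coordinates of $w$ have equal modulus, then $(x_i\pm x_j)^\top(\epsilon+X\Delta)=0$. On $\Omega$, this forces $d\ge d_0:=1/(2A^3)$. If instead $d<d_0$, then $|u-1|\le2Ad\le1/n$.

**Step 2: checkpoints.** Fix $\omega=M^{-C}$ so small that, on $\Omega$, moving every coefficient by at most $\omega$ changes $u$ and $\rho$ by at most $1/n$. Call $(\lambda,j)$ a *checkpoint* if $|w_j|=\alpha$ and $\beta_j\in\omega\mathbb Z$. Every knot gives a checkpoint.

At a checkpoint, let $S=\mathrm{supp}(\beta)\setminus\{j\}$, $k=|S|$ and $s_i=\mathrm{sign}(w_i)$. Its *type* is $(j,\beta_j,s_j,S,s_S)$. Setting $\tilde X=X_S-s_jx_js_S^\top$, we have $\tilde X^\top r=0$. Almost surely $\tilde X$ has full rank, so $k\le n-1$. Also $\tilde X^\top X_S$ is almost surely invertible, so each type occurs at most once.

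Fix a type and fix $X$. The map $(\beta_S,r)\mapsto Y=X\beta+r$, defined on $\mathbb R^k\times\ker\tilde X^\top$, has Jacobian

$$|\det\tilde X^\top X_S|\,\det(\tilde X^\top\tilde X)^{-1/2}.$$

For fixed $x_j$, the map $X_S\mapsto\tilde X$ is a translation. The coarea formula gives, for $F\ge0$,

$$\int d\tilde X\int_{\tilde X^\top r=0}\frac{F\,dr}{\det(\tilde X^\top\tilde X)^{1/2}}=\int\frac{dr}{\|r\|^k}\int_{\tilde X^\top r=0}F\,d\tilde X,$$

where each inner integral is over the indicated subspace.

Now rotate $r$ to $\ell e_1$. For any $\psi\ge0$ invariant under joint rotations of $X$ and $r$, the expected sum of $\psi$ over checkpoints of this type is

$$|\mathbb S^{n-1}|\int \ell^{\,n-1-k}\,\phi_\Sigma(w)\,\mathbb E\big[\psi\,|\det\tilde X^\top X_S|\,h(\epsilon)\big]\,d\beta_S\,dw_{S^c}\,d\ell .\tag{9}$$

Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Inside the expectation, $X$ has first row $w^\top$, its remaining rows $X_-$ are independent $N(0,\Sigma)$, and $\epsilon=\ell e_1-X\Delta$. The domain is given by

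$$\alpha=s_jw_j>0,\qquad w_S=\alpha s_S,\qquad \|w\|_\infty\le\alpha,\qquad \mathrm{sign}(\beta_S)=s_S.$$

A further equality $|w_i|=\alpha$ defines a null set in (9). So almost surely, at every checkpoint, $|w_i|<\alpha$ outside $S\cup\{j\}$.

**Step 3: bounding the integrand.** Restrict to $\Omega$ and $d\ge d_0$. Since $s_S=X_S^\top r/(\alpha\ell)$, the vector $X_S(X_S^\top X_S)^{-1}s_S$ has norm at most $1/\alpha$. The rank-one determinant formula gives

$$|\det\tilde X^\top X_S|\le(1+\|x_j\|/\alpha)\det X_S^\top X_S\le M^C\det X_S^\top X_S .$$

Let $z=\|X_-\Delta\|/d$, which has the $\chi_{n-1}$ law. On $\Omega$, both $z^2$ and $w^\top\Sigma^{-1}w$ are at most $A^2$. We keep these bounds and the scalar bounds of Step 1, and drop the rest of $\Omega$.

Condition on $X_-\Delta$ and rotate it onto a coordinate axis. The rows of $X$ are then independent. Two have second-moment matrices at most $A^2\Sigma$, and the others at most $\Sigma$.

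By Cauchy–Binet, $\det X_S^\top X_S$ is a sum of $\binom nk$ squared minors. Each is a nonnegative quadratic form in each of its rows, so its mean is monotone in their second-moment matrices. That mean is $k!\det\Sigma_{SS}$ when all these matrices equal $\Sigma$. Therefore

$$\mathbb E[\det X_S^\top X_S\mid z]\le A^4\frac{n!}{(n-k)!}\det\Sigma_{SS}.$$

Define

$$c=\sigma/\tau=\sqrt{1-\rho},\qquad \hat c=\frac{\epsilon^\top r}{\|\epsilon\|\,\ell},\qquad \zeta=\sqrt{(1-\hat c^2)/\rho}.$$

Then

$$\ell=\sqrt n\,\tau u,\qquad w^\top\Delta=\sqrt n\,\tau(u-c\hat c),\qquad z=\sqrt n\,c\,\zeta .$$

Change variables from $z$ to $\sigma$, using $n\sigma^2=(\ell-w^\top\Delta)^2+d^2z^2$. We have

$$\frac{\partial z}{\partial\sigma}=\frac{n\sigma}{d^2z},\qquad |\mathbb S^{n-1}|\,h(\epsilon)=g(\sigma)\,n^{-1/2}(\sqrt n\sigma)^{1-n}.$$

By Stirling's formula, the density of $z$ is at most $C(z/\sqrt n)^{n-2}e^{(n-z^2)/2}$. Relative to $g(\sigma)\,d\sigma\,d\beta_S\,dw_{S^c}\,d\ell$, the intensity of checkpoints is therefore at most

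$$M^C\frac{n!}{(n-k)!}\det\Sigma_{SS}\;\phi_\Sigma(w)\,\ell^{-k}u^{n-1}\zeta^{n-3}e^{n(1-c^2\zeta^2)/2},\tag{10}$$

where a factor $\sigma/(c^2d^2)$ has been absorbed into $M^C$.

**Step 4: summing over supports.** For $a>0$, let

$$q_a=a^k\det\Sigma_{SS}\;\phi_\Sigma(w-a\Sigma\Delta).$$

Fix $a,\alpha,j,\beta_j,s_j$. On the graph $w_{-j}\in\alpha\,\partial\|\beta_{-j}\|_1$, the map $(\beta_{-j},w_{-j})\mapsto(w-a\Sigma\Delta)_{-j}$ is injective, because the subdifferential is monotone and $\Sigma$ is positive definite. Its Jacobian on the piece $(S,s_S)$ is $a^k\det\Sigma_{SS}$. Under $N(0,\Sigma)$, the conditional density of coordinate $j$ is at most $\sqrt K$. Hence

$$\sum_{S,s_S}\int q_a\,d\beta_S\,dw_{(S\cup\{j\})^c}\le\sqrt K.\tag{11}$$

Write $a=(1+y)\sqrt n/\tau$ with $|y|\le1/2$. Completing the square gives

$$\det\Sigma_{SS}\,\phi_\Sigma(w)\,\ell^{-k}=q_a\{(1+y)nu\}^{-k}\exp\Big\{-n(1+y)(u-c\hat c)+\frac n2(1+y)^2\rho\Big\}.$$

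Substitute this into (10). Using $n!\le e\sqrt n(n/e)^n$ and $c^2\zeta^2=\zeta^2-1+\hat c^2$, we bound (10) by $M^Cq_a$ times

$$\frac{e^{-nu}(nu)^{n-k-1}}{(n-k-1)!}\cdot\zeta^{n-3}e^{n(1-\zeta^2)/2}\cdot e^{-n(c-\hat c)^2/2}\cdot(1+y)^{-k}e^{-ny(u-c\hat c-\rho)+n\rho y^2/2}.$$

Apply the elementary inequalities

$$e^{-\mu}\mu^i/i!\le e^{-(\sqrt\mu-\sqrt i)^2},\qquad \log\zeta\le\zeta-1,\qquad \log(1+y)\ge y-y^2 .$$

With $b=1-k/n$, the intensity is at most $M^Cq_ae^{-I(y)}$, where

$$\begin{aligned}I(y)={}&\big(\sqrt{nu}-\sqrt{n-k-1}\big)^2+\frac n2(\zeta-1)^2+\frac n2(c-\hat c)^2\\&+ny\{u-b+c(c-\hat c)\}-(k+n\rho)y^2 .\end{aligned}$$

Let $I^*=\max_{|y|\le1/2}I(y)$. We have $1\le\tau\le M^C$ and $|I'|\le M^C$. So there is a deterministic grid of at most $M^C$ values of $a$, one of which always gives $|y|\le1/2$ and $I(y)\ge I^*-1$.

Apply (11) at each grid value. Then integrate over $\alpha,\ell\le M^C$ and against $g$, and sum over the at most $M^C$ choices of $(j,\beta_j,s_j)$. The expected number of checkpoints on $\Omega$ with $d\ge d_0$ and $I^*>t$ is at most $M^Ce^{-t}$. Outside a further event of probability $\delta/4$, all checkpoints with $d\ge d_0$ thus have $I^*\le CL$.

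**Step 5: from checkpoints to the path.** The first term of $I$ gives $|u-b|\le C(\sqrt{bL/n}+L/n)$. Choosing $|y|=\frac12\sqrt{L/(k+n\rho+L)}$ with the appropriate sign gives

$$n|u-b+c(c-\hat c)|\le C\sqrt{(k+n\rho+L)L}.$$

If $\hat c\ge0$, then

$$c|c-\hat c|\le|c^2-\hat c^2|=\rho|\zeta^2-1|\le C\rho\big(\sqrt{L/n}+L/n\big).$$

If $\hat c<0$, then $c|c-\hat c|\le(c-\hat c)^2\le CL/n$. Together, these bounds give

$$|u-b|\le C\sqrt{\min(b,\,1-b+\rho)\,L/n}+CL/n.\tag{12}$$

Checkpoints with $d<d_0$ have $k=0$ and satisfy (12) by Step 1.

For any $\lambda\in(0,\lambda_{\max}]$, take the first checkpoint at or above it. No knot or nonzero mesh level is crossed on the way, so each coefficient moves by at most $\omega$. By the last claim of Step 2, $\mathrm{df}_\lambda\in\{k,k+1\}$. Thus (12) holds at $\lambda$. It extends to $\lambda>\lambda_{\max}$, where the fit is constant, and it is trivial at $\lambda=0$. This proves (6).

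**Step 6: model size.** Now let $k=\mathrm{df}_\lambda$. The vector $\Delta$ lies in one of at most $p^k$ fixed subspaces of dimension at most $k+1$. Apply the standard Gaussian tail bounds for norms and least singular values, with a union bound over these subspaces and over $k$. With probability at least $1-\delta/2$,

$$\frac{|\epsilon^\top X\Delta|}{n}\le C\sigma d\sqrt{\frac{(k+1)L}{n}},\qquad \frac{\|X\Delta\|^2}{n}\ge d^2\Big(1-C\sqrt{\frac{(k+1)L}{n}}\Big).$$

Expanding $T=\|\epsilon+X\Delta\|^2/n$ gives $1-u\le(1-u^2)_+\le C\sqrt{\rho(k+1)L/n}$. By (12),

$$k\le C\sqrt{n\rho(k+1)L}+C\sqrt{(k+n\rho)L}+CL,$$

which implies (7). Finally, $\min(b,1-b+\rho)\le2b(1-b+\rho)$, so (12) and (7) give (8). ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 4.

**(a), (b).** Use subscripts 0 and 1 for $\lambda$ and $\hat\lambda(v)$. Set

$$\bar P=\frac{P_0}{\theta(2-\theta)},\qquad \bar R=\bar P-\sigma_n^2,\qquad \nu=L\sqrt{\bar P/m}.$$

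We must show that $\sqrt{R_1}\le\sqrt{\bar R}+C\nu$. We may assume $R_1>\bar R$, so that $P_1>\bar P\ge P_0$ and $\rho_1\ge\rho_0$.

Lemma 1 gives $nb_i\ge m$ for $i=0,1$. By (6), the errors $e_i=|u_i/b_i-1|$ are at most $1/2$. Since $\sqrt{G_i}=\sqrt{P_i}\,u_i/b_i$, Lemma 1 also gives

$$\sqrt{P_1}(1-e_1)\le\sqrt{\bar P}(1+e_0).$$

Hence $P_1\le9\bar P$ and, by (8),

$$R_1-\bar R\le2P_1(e_0+e_1)\le CLP_1\big(\sqrt{\rho_1/m}+1/m\big)\le C\big(\nu\sqrt{R_1}+\nu^2\big).$$

If $\sqrt{R_1}\le\nu$, we are done. Otherwise divide by $\sqrt{R_1}$. This proves (a), and (b) is the case $\theta=1$.

**(c).** Put $x=L(R_{\lambda_0}/\sigma_n^2+1/n)$, and let $c_0$ be a small absolute constant.

Suppose first that $x\le c_0$. For every $\lambda$ with $R_\lambda\le R_{\lambda_0}$, bounds (7) and (8) show that $\rho$, $1-b$ and $|u-b|$ are at most $Cx$. Therefore

$$\hat\sigma_\lambda^2=\frac{\sigma_n^2u^2}{b(1-\rho)}=\sigma_n^2\{1+O(x)\}.$$

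Apply (a) with $v=\hat\sigma^2_{\lambda_0}$. Here $\theta=1+O(x)$, $m\ge n/4$ and $P_\lambda\le2\sigma_n^2$, which gives (c).

Suppose next that $x>c_0$. Since $n\ge CL$, we have $R_{\lambda_0}\ge c_0\sigma_n^2/(2L)$, so $\sqrt{R_{\lambda_0}}\le CLR_{\lambda_0}/\sigma_n$. Now (c) follows from (b) and $\sqrt{R_{\lambda_0}/n}\le R_{\lambda_0}/\sigma_n+\sigma_n/n$. ∎

### A.3 Proof of Theorem 3

The limiting form of criterion (1) is $J_v(t)=\tau_t^2\bar b_t^2-2v\bar b_t$, up to a constant. The shape of the risk curve in part (i) below is known [14]. We rederive it because we also need uniqueness of its stationary point.

**Lemma 5.**

*(i) The pair $(\tau_t,\bar b_t)$ extends continuously to $[0,\infty]$, with $\bar b_0=0$, $\bar b_\infty=1$ and $\tau_\infty^2=\sigma^2+\gamma\mathbb E\Theta^2$. The function $\tau_t$ strictly decreases up to some $t_*\in(0,\infty)$ and strictly increases afterward.*

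*(ii) Formula (5) holds.*

*(iii) If $t_*$ minimizes $J_v$, then $v=v_*$.*

*(iv) If $t\in(0,\infty]$ minimizes $J_v$ for $v=\tau_t^2\bar b_t$, then $t=t_*$.*

*Proof.* Write $\vartheta=\Theta/\tau$, $U=\vartheta+Z$ and $\mathsf r(\tau,\alpha)=\mathbb E\{\eta(U;\alpha)-\vartheta\}^2$. The first equation of (4) is $\sigma^2/\tau^2+\gamma\mathsf r=1$. Its left side has a negative derivative in $\tau$, because

$$\partial_\tau\mathsf r=-2\,\mathbb E[\vartheta^2\mathbf 1\{|U|\le\alpha\}]/\tau .$$

Let $\alpha_{\min}>0$ solve $\gamma\mathbb E\eta(Z;\alpha)^2=1$. For $\alpha>\alpha_{\min}$, there is a unique, continuously differentiable solution $\tau(\alpha)$. Its derivative has the sign of $\partial_\alpha\mathsf r$. It tends to $\infty$ as $\alpha\downarrow\alpha_{\min}$ and to $\tau_\infty$ as $\alpha\to\infty$.

Since $\mathbb E\eta(Z;\alpha)^2<\mathbb P(|Z|>\alpha)$, the function $\bar b(\alpha)$ is negative near $\alpha_{\min}$. It tends to 1 at infinity. Let $\alpha_0$ be its largest zero. By uniqueness in (4), the map $\alpha\mapsto\alpha\tau\bar b$ is an increasing homeomorphism from $(\alpha_0,\infty)$ onto $(0,\infty)$. This gives the continuous extension.

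*Stationary points.* Let $f$ and $\bar F$ be the density and survival function of $|U|$. Stein's formula gives $\mathsf r=\mathbb E\min(U^2,\alpha^2)-1+2\bar F(\alpha)$. Thus

$$\partial_\alpha\mathsf r=2\alpha Q(\alpha),\qquad Q(y)=\bar F(y)-f(y)/y .$$

Write $f(y)=2\phi(y)e^{\Lambda(y)}$, where $\Lambda(y)=\log\mathbb E[e^{-\vartheta^2/2}\cosh(\vartheta y)]$. For $y>0$, the derivative $\Lambda'$ is positive and increasing, and

$$Q'(y)=f(y)\{1-y\Lambda'(y)\}/y^2.$$

So $Q$ increases from $-\infty$ and then decreases to 0. It has exactly one zero, which minimizes $\mathsf r(\tau,\cdot)$.

At any stationary point of $\tau(\alpha)$, we therefore have $\sigma^2/\tau^2+\gamma\min_\alpha\mathsf r(\tau,\alpha)=1$. This equation determines $\tau$, and hence $\alpha$. There is at most one stationary point.

*Large thresholds.* For large $\alpha$, the value $\tau(\alpha)$ stays in a compact set, so $\Lambda'(1)$ is bounded away from zero. Integrating $Q'$ twice gives, for some $c_0>0$,

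$$\begin{aligned}\tau_\infty^2-\tau^2&=\gamma\tau^2\int_\alpha^\infty(y^2-\alpha^2)\frac{y\Lambda'(y)-1}{y^2}f(y)\,dy\\&\ge c_0\int_\alpha^\infty(y-\alpha)f(y)\,dy\ \ge\ \frac{c_0\bar F(\alpha)^2}{2\sup_{y\ge\alpha}f(y)} .\end{aligned}$$

The supremum tends to zero and $1-\bar b=\gamma\bar F(\alpha)$. Hence, as $\alpha\to\infty$,

$$\tau<\tau_\infty,\qquad(1-\bar b)^2=o(\tau_\infty^2-\tau^2).\tag{13}$$

In particular, $\tau(\alpha)$ has an interior minimum $\alpha_*$, which is its only stationary point.

*The bias.* Write $\eta=\eta(U;\alpha)$. Since $\bar F(\alpha)=\mathbb E[Z(\eta-\vartheta)]$, splitting according to whether $|U|\le\alpha$ gives

$$\mathsf r-\bar F(\alpha)=\mathbb E[(\eta-\vartheta)(\eta-U)]=\mathbb E[\vartheta U\mathbf 1\{|U|\le\alpha\}]+\frac\alpha2\,\partial_\alpha\mathsf r .$$

By (4), $\tau^2\bar b-\sigma^2=\gamma\tau^2(\mathsf r-\bar F)$. At $\alpha_*$ the derivative vanishes, which gives the equality in (5). For every $\vartheta\ne0$,

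$$\vartheta\int_{-\alpha}^\alpha y\,\phi(y-\vartheta)\,dy>0,\qquad \vartheta\{\phi(\alpha+\vartheta)-\phi(\alpha-\vartheta)\}<0 .$$

These give the two strict inequalities in (5). In particular $\bar b(\alpha_*)>0$, so uniqueness in (4) implies $\alpha_*>\alpha_0$. This proves (i) and (ii).

*Minimizers of $J_v$.* Differentiating in $\alpha$,

$$J_v'=(\tau^2)'\,\bar b^2+2(\tau^2\bar b-v)\,\bar b' .$$

At $\alpha_*$ we have $\tau'=0$ and $\bar b'=\gamma f(\alpha_*)>0$, which proves (iii). If $v=\tau^2\bar b$, then $J_v'=0$ forces $\tau'=0$, which proves (iv) for finite $t$. For $v=\tau_\infty^2$ and large $t$, (13) gives

$$J_v(t)-J_v(\infty)=(\tau_t^2-v)\bar b_t^2+v(1-\bar b_t)^2<0 .$$

This excludes $t=\infty$. ∎

**Lemma 6.** *In probability, $(T_\lambda,b_\lambda)\to(\tau_t^2\bar b_t^2,\bar b_t)$ uniformly over $t\in[0,\infty]$. For each $x>0$, both $G_\lambda$ and $P_\lambda$ converge to $\tau_t^2$ uniformly over $\{b_\lambda\ge x\}$.*

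*Proof.* We use [13, Theorem 3.2], which applies because $\|\beta_*\|$ is bounded. It states that, uniformly on compact intervals of $t>0$, the quantities $R_\lambda$ and $T_\lambda$ are within $o_P(1)$ of $\tau_t^2-\sigma^2$ and $\tau_t^2\bar b_t^2$. There, (4) is solved with the empirical law of the $\sqrt n\beta_{*j}$ in place of $\Theta$.

Under Condition 3, the expectations in (4) converge locally uniformly in $(\tau,\alpha)$. So do the solutions, by the strict monotonicity in $\tau$ and in $\alpha$ shown in the proof of Lemma 5.

With $\delta=1/n$, bound (6) gives $\sup_\lambda|b_\lambda-\sqrt{T_\lambda/P_\lambda}|\to0$. Thus $b_\lambda$ also converges uniformly on compact intervals.

The training error is monotone, with $T_0=0$ and $T_\infty\to\tau_\infty^2$, so it converges uniformly on $[0,\infty]$. For $b_\lambda$ near $t=0$, use $b_\lambda\le\sqrt{T_\lambda}/\sigma_n+o_P(1)$. Near $t=\infty$, the optimality conditions give $nt^2\mathrm{df}_\lambda\le\|X\|_{\rm op}^2\|Y\|^2$, so $1-b_\lambda\le O_P(1)/t^2$. The last claim follows from these limits and (6). ∎

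*Proof of Theorem 3.* **(a)** follows from Lemmas 5(ii) and 6.

**(b).** The function $J_v$ is continuous, vanishes at zero, and is negative for small $t>0$. Its minimizers therefore form a compact subset of $(0,\infty]$. By Lemma 6, the selected $t$ approaches this set, and its risk is $\tau_t^2-\sigma^2+o_P(1)$.

If $v=v_*$, the argument of Lemma 1, applied to the limiting curve, shows that every minimizer has $\tau_t\le\tau_*$. So $t_*$ is the only one. If $v\ne v_*$, Lemma 5(iii) shows that the set excludes $t_*$, so $\tau_t^2-\tau_*^2$ has a positive minimum on it.

**(c).** Suppose the claim fails. Along a subsequence, we can choose realizations satisfying $\sigma_n\to\sigma$ and the limits in Lemma 6, together with admissible pilots whose improvement in risk is at most $o(1)$. Passing to a further subsequence, these pilots converge to some $t_0\ne t_*$ with $\bar b_{t_0}\ge x$.

Since $b_{\lambda_0^+}\ge x/2$, the improvement in $G$ also tends to zero. By (3), $b_{\lambda_0^+}-b_{\lambda_0}\to0$, and hence $T_{\lambda_0^+}-T_{\lambda_0}\to0$. Each pilot thus minimizes its own criterion up to $o(1)$. In the limit, $t_0$ minimizes $J_v$ for $v=\tau_{t_0}^2\bar b_{t_0}$. This contradicts Lemma 5(iv).

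**(d).** The training error is strictly increasing on $[0,\lambda_{\max}]$, and $\mathrm{df}_\lambda$ is constant between knots. Each step therefore selects one of finitely many fits. By (3), $G$ strictly decreases unless $b$ and $T$ are both unchanged, in which case the fit is unchanged. Hence the iteration stops.

We next show that it stays away from saturation. Choose $\kappa<x/3$ so small that $\{t:\bar b_t\le3\kappa\}\subset[0,t_*)$. Let $t'=\min\{t:\bar b_t\ge\kappa/2\}>0$. Choose $\kappa'<\kappa/2$ so that $\{t:\bar b_t\le3\kappa'\}\subset[0,t'/2]$.

Each step at most halves $b$. To reach $b<2\kappa'$, the iteration must first visit $b\in[\kappa,2\kappa)$, where $G\le\tau_{t'}^2+o_P(1)$. It must later visit $b\in[\kappa',2\kappa')$, where $G\ge\tau_{t'/2}^2-o_P(1)$. Since $\tau_{t'/2}>\tau_{t'}$ and $G$ never increases, this has probability tending to zero.

With probability tending to one, the final fit therefore has $b\ge2\kappa'$. The last step left it unchanged, so (c) bounds its risk by $R_*+o_P(1)$. Lemma 6 gives the matching lower bound. ∎

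### A.4 Proof of Example 1

Let $B=[x_1,\dots,x_n]$. By the singular value bound in Step 1 of Lemma 4,

$$\sup_\lambda\|\hat\beta(\lambda)\|_1\le\|B^{-1}Y\|_1=O_P(n^{5/2}).$$

So, uniformly in $\lambda$, we can write $X\hat\beta(\lambda)=B\mu_\lambda+o_P(1)\,\xi$, with

$$R_\lambda=4+\|\mu_\lambda\|^2+o_P(1).$$

The zero fit has risk 4, which gives the first limit. Taking $\delta=1/n$, we have $L=O(\log n)$ with probability tending to one, so Theorem 2(b) gives the second.

For the third, note that $\Gamma=[Y/\sqrt5,\,B]$ is a standard Gaussian matrix. Gordon's inequality [10] states that, for a set of unit vectors with Gaussian width $\mathsf w$, the minimum of $\|\Gamma h\|$ over the set is at least $\sqrt{n-1}-\mathsf w-t$ with probability at least $1-e^{-t^2/2}$. The unit vectors whose last $n$ coordinates have norm at most $x$ have width at most $1+x\sqrt n$. Applying the inequality on a grid of $x\in[0,1]$ gives, uniformly over bounded $\mu$,

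$$\frac{\|Y-B\mu\|}{\sqrt n}\ge\sqrt{5+\|\mu\|^2}-\|\mu\|-o_P(1)\ge\frac{5}{2\sqrt{5+\|\mu\|^2}}-o_P(1).$$

Fix $R^\circ<\infty$. Uniformly over $\{\lambda:R_\lambda\le R^\circ\}$, it follows that $\sqrt{T_\lambda P_\lambda}\ge5/2-o_P(1)$ and that $u_\lambda$ is bounded away from zero. By (6), with probability tending to one, every such $\lambda$ has

$$T_\lambda-2b_\lambda=u_\lambda\big(\sqrt{T_\lambda P_\lambda}-2\big)+o_P(1)>0 .$$

The same criterion equals zero at $\lambda=0$. So (1) with $v=1$ selects none of these values, and $\mathbb P(R_{\hat\lambda(\sigma^2)}\le R^\circ)\to0$. ∎
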